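\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,bbm,amsthm,natbib,hyperref,fullpage}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\LReg}{\mathrm{LReg}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\swap}{\mathrm{swap}}
\newcommand{\inte}{\mathrm{int}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Online Omniprediction with Locally Feasible Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
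\maketitle

\begin{abstract}
In online omniprediction with long-term constraints, a swap function counts as a benchmark only if every action in its range is feasible on every round, including rounds on which the swap function would never use that action. We ask what it costs to compete with all swap functions that are feasible \emph{where they are used}. For agents with $k$ actions, the answer is exactly $k(k-1)$ constraint violations. Agents who randomize over a cycle of constrained best responses to a common forecast obtain $\tilde O(\sqrt{kT})$ regret against this larger benchmark with at most $k(k-1)$ expected violations. As $T\to\infty$, no strategy with sublinear regret does better. We also determine the trade-off at finite horizons, up to universal constants: regret $R$ costs $\Theta(km\ln(1+k/m))$ violations, where $m=\ln(T/R)$. Finally, we show that constraints break the classical equivalence between swap regret and internal regret. If the guarantee must hold for each action separately, regret $R$ costs $\Theta((T/R)\ln k)$ violations, which is polynomial in $T$ at square-root regret even with two actions.
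\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a decision maker with a set $\cA$ of $k$ actions. On each of $T$ rounds they pick an action $a_t$ and an adversary picks a state $y_t$. They receive utility $u(a_t,y_t)$ and incur costs $c_j(a_t,y_t)$, $j\in[J]$. They would like high utility and small cumulative constraint violation,
\[
\CCV=\max_{j\in[J]}\sum_{t=1}^T c_j(a_t,y_t).
\]
One cannot compete with alternatives that are feasible merely on average \citep{MTY09}. The usual convention is therefore to admit an alternative as a benchmark if following it would have satisfied the constraints on every round. For a set of rounds $S$, write $\cA^\bc_S$ for the actions that satisfy all constraints throughout $S$.

\citet{BLR25a} showed that one forecaster can serve many such decision makers at once. Each of them discards an action the first time it is seen to be infeasible, and best responds to the forecast among the remaining actions. This yields at most $k-1$ violations, together with an $\tilde O(k\sqrt T)$ bound on
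\[
\Reg_\swap=\max_{\phi:\cA\to\cA^\bc_{1:T}}\ \sum_{t=1}^T\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big).
\]

This benchmark asks more of a swap function than the convention does. Suppose a courier looks back and notices that on every day they took the tunnel, the bridge was safe and faster. The rule ``take the bridge instead of the tunnel'' would have helped, and would never have broken a constraint. Yet it is excluded from $\Reg_\swap$ if the bridge was unsafe on a single day when the courier stayed at the depot.

Call $\phi:\cA\to\cA$ \emph{locally feasible} if $c_j(\phi(a_t),y_t)\le0$ for all $t$ and $j$, and define the \emph{local swap regret}
\[
\LReg_\swap=\max_{\phi\text{ locally feasible}}\ \sum_{t=1}^T\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big)\ \ge\ \Reg_\swap .
\]
This definition joins two ideas that \citet{BLR25a} use separately. Swap regret is a sum of regrets on the subsequences $S_a=\{t:a_t=a\}$, and a subsequence $S$ should be judged against its own benchmark $\cA^\bc_S$. Local swap regret judges each $S_a$ against $\cA^\bc_{S_a}$. Their subsequence results do not cover this case, since those results need membership in a subsequence to be known before the action is chosen. Indeed, we will see that their elimination rule can have linear local swap regret. Our question is:
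\begin{quote}
\emph{How much constraint violation is needed to compete with all locally feasible swap functions? Can it still be independent of $T$?}
\end{quote}

\subsection{Our Results in More Detail}

Our upper bounds hold for a set $\cN$ of agents who share one forecast, with regret depending logarithmically on $|\cN|$. Utilities are affine in the state, and constraints are arbitrary. Our lower bounds hold for one agent with one linear constraint, whatever the forecaster and the agent do.

\paragraph{Handling Constraints via Cycles}
Our agents eliminate \emph{pairs} of actions. The pair $(a,b)$ is discarded once $b$ is infeasible on a round when $a$ is played. Given a forecast, every action points to its best surviving replacement, and the agent plays uniformly on a cycle of these pointers. This rule makes at most $k(k-1)$ violations in expectation (Theorem~\ref{thm:ccv}). With a suitable polynomial-time forecaster, its local swap regret is $O(\sqrt{T(k\ln k+\ln|\cN|)})$ (Theorem~\ref{thm:regret}). For one agent this is the rate of \citet{BM07} for unconstrained swap regret, which cannot be improved in general \citep{Ito20}.

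\paragraph{An Exact Lower Bound}
The number $k(k-1)$ cannot be lowered by any fixed amount. Against any strategy with $o(T)$ local swap regret, an adversary can force $k(k-1)-o(1)$ expected violations (Theorem~\ref{thm:exact}).

\paragraph{The Trade-off at Finite Horizons}
That adversary needs a very long horizon, and on shorter ones agents can do much better. For regret $R$ between a constant times $\sqrt{Tk\ln k}$ and a constant times $T$, the optimal violation is
\[
\Theta\Big(k\,m\ln\big(1+\tfrac km\big)\Big),\qquad m=\ln\tfrac TR
\]
(Theorem~\ref{thm:frontier}). For example, at the smallest such $R$, for large $k$ and $k^2\le T\le2^{\sqrt k}$, the optimum is $\Theta(k\ln k\ln T)$.

\paragraph{Separating Internal Regret from Swap Regret}
Internal regret is the maximum of the regrets on the subsequences $S_a$, where swap regret is their sum. Without constraints the two are within a factor $k$ of each other. With constraints, local internal regret $R$ costs $\Theta((T/R)\ln k)$ violations (Theorem~\ref{thm:internal}). So violation independent of $T$, which \citet{BLR25a} obtain on subsequences defined by context, is impossible if we want a guarantee on each subsequence defined by the agent's own action. It is possible only for their sum.

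\medskip
We work with the benchmark defined by realized constraints, and our lower bounds use the adaptivity of the adversary. We do not treat the in-expectation benchmark of \citet{BLR25a}.

\subsection{Related Work}

\paragraph{Omniprediction and Downstream Swap Regret}
Omniprediction is due to \citet{GKRSW22}. Forecasts that give downstream agents low swap regret were developed by \citet{NRRX23} and \citet{RS24}, and recently improved by \citet{Rivkin26}. The closest work to ours is \citet{BLR25a} and its sequel \citep{BLR25b}. For linear constraints, the sequel uses stateless agents and has logarithmic dependence on the number of subsequences. Its regret and violation are $\tilde O(T^{2/3})$, or $\tilde O(\sqrt T)$ against benchmarks with a margin. Both papers require the whole range of a swap function to be feasible on the whole subsequence under evaluation. Our forecaster is an instance of the multi-objective method of \citet{LNPR22} and \citet{NRRX23}. Like \citet{Rivkin26}, we control bias summed over actions. Our contribution lies in the agents' decision rules and in the lower bounds.

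\paragraph{Long-Term Constraints and Unavailable Actions}
For convex problems with adversarial constraints, \citet{SV24} obtain $\tilde O(\sqrt T)$ regret and violation. Later work uses the geometry of the nested feasible sets \citep{BMV26,SC26}. These results concern external regret. Permanently removed actions appear in the dying experts problem \citep{SAM19}. \citet{GSD22} study internal regret for sleeping actions. There, availability is announced before the learner acts, so no violations occur.

\paragraph{Constrained Correlated Equilibria}
The idea of admitting a deviation when the \emph{deviated play} is feasible appears in the study of constrained equilibria \citep{BCMTG23,Boufous23,BCCF25}. That work concerns a fixed game. The learning algorithm of \citet{BCMTG23} assumes that a player's safe deviations do not depend on the other players. We know of no earlier regret and violation bounds for such deviations under adversarial constraints.

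\paragraph{Techniques We Borrow}
Playing a stationary distribution is the classical route to swap regret \citep{BM07,GGM08}. We use stationarity a second time, to charge violations to eliminated pairs. Section~\ref{sec:frontier} uses the be-the-leader inequality \citep{KV05} and a shifted entropy regularizer \citep{BCN14}. Its temperature grows by an observed gap, as in AdaHedge \citep{REGK14}, although the gap and its purpose are different.

\section{Model and Preliminaries}\label{sec:model}

We use the model of \citet{BLR25a}, omitting features, which play no role here. Let $\cY=[0,1]^d$ and $\cA=[k]$ with $k\ge2$. Each agent in a finite set $\cN$ has a utility $u:\cA\times\cY\to[0,1]$ that is affine in its second argument, and arbitrary constraint functions $c_1,\dots,c_J:\cA\times\cY\to[-1,1]$. The forecaster knows these functions. The \emph{history} consists of all past predictions, actions and outcomes, and is public. Round $t$ proceeds as follows:
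\begin{enumerate}
\item Based on the history, the adversary commits to a distribution $Y_t$ on $\cY$.
\item The forecaster draws a prediction $p_t\in\cY$ and broadcasts it.
\item Each agent draws $a_t$ from a distribution $\pi_t$ determined by $p_t$ and the history.
\item The outcome $y_t\sim Y_t$ is drawn with fresh randomness and revealed.
\end{enumerate}
Thus $y_t$ is independent of $(p_t,a_t)$ given the history. We never use independence across agents. They may all sample using one public random number, in which case the forecaster can reconstruct their actions without observing them.

Fix an agent. Let $B_t=\{a:c_j(a,y_t)>0\text{ for some }j\}$ be the set of actions that are infeasible in round $t$. Let $V_t=\sum_{s\le t}\1[a_s\in B_s]$ count the agent's violations. Since $\CCV\le V_T$, it suffices for upper bounds to control $V_T$.

\begin{assumption}\label{ass:safe}
Almost surely, each agent has an action that lies in none of $B_1,\dots,B_T$. The agent does not know which one.
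\end{assumption}

The \emph{menu} of action $a$ at the start of round $t$ is
\[
C_t(a)=\{b\in\cA: b\notin B_s\text{ for every }s<t\text{ with }a_s=a\}.
\]
We view the menus as a directed graph, with an edge $(a,b)$ whenever $b\in C_t(a)$. It starts as the complete graph with loops, and round $t$ deletes the edges from $a_t$ to $B_t$. Menus only shrink, and by Assumption~\ref{ass:safe} they are never empty. A map $\phi$ is locally feasible exactly when $\phi(a)\in C_{T+1}(a)$ for all $a$.

\begin{definition}[Local Swap and Internal Regret]
Let
\[
\LReg(a)=\max_{b\in C_{T+1}(a)}\sum_{t:a_t=a}\big(u(b,y_t)-u(a,y_t)\big).
\]
Then $\LReg_\swap=\sum_a\LReg(a)$ and $\LReg_\inte=\max_a\LReg(a)$.
\end{definition}

\begin{definition}[Optimal Violation]
A \emph{strategy} is a forecaster together with a decision rule. For $\star\in\{\swap,\inte\}$, let $\CCV^*_\star(k,T,R)$ be the infimum of all $V$ with the following property. For every single agent with $k$ actions, some strategy guarantees $\E[\LReg_\star^+]\le R$ and $\E[\CCV]\le V$ against every adversary satisfying Assumption~\ref{ass:safe}. Here $x^+=\max\{x,0\}$.
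\end{definition}

We write $v_t(b)=u(b,p_t)$ for predicted utilities, and
\[
G_t(a,b)=\sum_{s\le t}\1[a_s=a]\big(v_s(b)-v_s(a)\big)
\]
for the predicted gain from swapping $a$ to $b$. All ties and other free choices in our algorithms are resolved by fixed rules.

\section{Pairwise Elimination and Cumulative Constraint Violation Bounds}\label{sec:ccv}

We first observe that no way of maintaining a single candidate set can work.

\begin{proposition}\label{prop:det}
There is an agent with two actions for whom the following holds. Suppose they always best respond to $p_t$ within a candidate set determined by the history. Then for every forecaster, some adversary forces $\LReg_\swap+2\,\CCV=T$.
\end{proposition}
\begin{proof}
Let $d=J=1$, $u(1,\cdot)=c_1(1,\cdot)=0$, $u(2,\cdot)=1$ and $c_1(2,y)=y$. The agent's action does not depend on $p_t$, so the adversary can set $y_t=\1[a_t=2]$. Let $n_a$ be the number of plays of $a$. Then $\CCV=n_2$, $\LReg(1)=n_1$ and $\LReg(2)=-n_2$.
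\end{proof}

In particular, the rule of \citet{BLR25a} makes at most one violation here, and so has local swap regret at least $T-2$. Our agents instead randomize, in a way tied to the menus.

\begin{definition}[Stationary Rule]
A decision rule is \emph{stationary} if in every round it forms, from the history and $p_t$, a stochastic matrix $Q_t$ whose row $a$ is supported on $C_t(a)$, and draws $a_t$ from a distribution satisfying $\pi_tQ_t=\pi_t$.
\end{definition}

The simplest example uses constrained best responses as rows. The only state it keeps is the menus.

\medskip
\begin{algorithm}[H]
Set $C_1(a)=\cA$ for every $a\in\cA$\;
\For{$t=1$ \KwTo $T$}{
Given $p_t$, let $f_t(a)\in\argmax_{b\in C_t(a)}u(b,p_t)$ for every $a\in\cA$\;
Find a cycle of the map $f_t$ (possibly a fixed point), and draw $a_t$ uniformly from it\;
Observe $y_t$, and remove $B_t$ from the menu of $a_t$\;
}
\caption{Best-Response Cycles}\label{alg:cycle}
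\end{algorithm}
\medskip

Since $f_t$ permutes the cycle, Algorithm~\ref{alg:cycle} is stationary, with $Q_t(a,b)=\1[b=f_t(a)]$.

\begin{theorem}\label{thm:ccv}
For any forecaster, an agent using a stationary rule has $\E[V_T]\le k(k-1)$. Moreover, $V_T\le2k(k-1)+5\ln(1/\delta)$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $I_t=\1[a_t\in B_t]$ and $I'_t=\sum_{b\in B_t}Q_t(a_t,b)\in[0,1]$. Condition on the history, $p_t$ and $y_t$. Then $a_t\sim\pi_t$, and stationarity gives
\begin{equation}\label{eq:charge}
\E[I'_t]=\sum_{b\in B_t}\sum_a\pi_t(a)Q_t(a,b)=\pi_t(B_t)=\E[I_t].
\end{equation}
Let $n_t=|C_t(a_t)\cap B_t|$ be the number of edges deleted in round $t$. Then $I'_t\le n_t$. No menu becomes empty, so $\sum_tn_t\le k(k-1)$. This proves the first claim.

For the second, use $e^x\le1+x+x^2$ for $x\le1$, and $(I_t-2I'_t)^2\le I_t+4I'_t$. Under the same conditioning,
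\[
\E\big[e^{(I_t-2I'_t)/5}\big]\le1-\tfrac15\pi_t(B_t)+\tfrac5{25}\pi_t(B_t)=1 .
\]
Hence $\E[e^{(V_T-2k(k-1))/5}]\le1$, and Markov's inequality finishes the proof.
\end{proof}

\section{Unbiased Predictions and Regret Bounds}\label{sec:regret}

The forecaster's task is to ensure that no swap gains much more in reality than it was predicted to gain.

\begin{definition}[Bias]
For a family $\Phi$ of maps $\cA\to\cA$ that contains the identity, let
\[
\Bias(\Phi)=\max_{\text{agents in }\cN}\ \max_{\phi\in\Phi}\ \sum_{t=1}^T\Big[\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big)-\big(v_t(\phi(a_t))-v_t(a_t)\big)\Big]\ \ge 0 .
\]
\end{definition}

Let $\Phi_\swap$ consist of all $k^k$ maps. Let $\Phi_\inte$ consist of the maps that move at most one action; there are at most $k^2$ of these. Directly from the definitions,
\begin{align}
\LReg_\swap&\le\sum_a\max_{b\in C_{T+1}(a)}G_T(a,b)+\Bias(\Phi_\swap),\label{eq:transfer}\\
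\LReg_\inte&\le\max_a\max_{b\in C_{T+1}(a)}G_T(a,b)+\Bias(\Phi_\inte).\label{eq:transfer-int}
\end{align}
The next lemma is proved in Appendix~\ref{app:forecaster}.

\begin{lemma}\label{lem:forecaster}
Fix any decision rules for the agents. Let $\Phi\in\{\Phi_\swap,\Phi_\inte\}$, $\delta\in(0,1]$ and $\ell=\ln(|\cN||\Phi|/\delta)$. There is a forecaster for which $\Bias(\Phi)\le5\sqrt{T\ell}$, both in expectation and with probability at least $1-\delta$. Each round takes $\mathrm{poly}(k,d,|\cN|,T)$ arithmetic operations and evaluations of the decision rules.
\end{lemma}

For a stationary rule, define
\[
\xi_t=\sum_bQ_t(a_t,b)v_t(b)-v_t(a_t)\in[-1,1].
\]
Because $\pi_tQ_t=\pi_t$, this has mean zero given the history and $p_t$. Orthogonality of martingale differences and the Azuma--Hoeffding inequality give, for $x>0$,
\begin{equation}\label{eq:xi}
\E\Big|\sum_t\xi_t\Big|\le\sqrt T,\qquad\Pr\Big[\sum_t\xi_t>x\Big]\le e^{-x^2/(2T)} .
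\end{equation}

\begin{theorem}\label{thm:regret}
Suppose every agent runs Algorithm~\ref{alg:cycle}, and predictions come from Lemma~\ref{lem:forecaster} with $\Phi=\Phi_\swap$, so that $\ell=k\ln k+\ln(|\cN|/\delta)$. Then every agent has $\E[\LReg_\swap^+]\le6\sqrt{T\ell}$. With probability at least $1-2\delta$, all agents have $\LReg_\swap\le7\sqrt{T\ell}$.
\end{theorem}
\begin{proof}
If $\phi$ is locally feasible, then $\phi(a_t)\in C_{T+1}(a_t)\subseteq C_t(a_t)$, so $v_t(\phi(a_t))\le v_t(f_t(a_t))$. The first term in \eqref{eq:transfer} is therefore at most $\sum_t\xi_t$. Apply Lemma~\ref{lem:forecaster} and \eqref{eq:xi}, using $\ell\ge1$ for the expectation, and $x=\sqrt{2T\ell}$ with a union bound over agents for the tail.
\end{proof}

\section{Exact Optimality of Best-Response Cycles}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Fix $k\ge2$. If $R_T\ge6\sqrt{Tk\ln k}$ and $R_T=o(T)$, then
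\[
\lim_{T\to\infty}\CCV^*_\swap(k,T,R_T)=k(k-1).
\]
\end{theorem}

The upper bound follows from Theorems~\ref{thm:ccv} and~\ref{thm:regret}.

All of our lower bounds use the same agent. Outcomes are pairs $y=(r,w)\in[0,1]^k\times[0,1]^k$. The utility is $u(a,y)=r_a$, and the only constraint is $c_1(a,y)=w_a$. The adversary chooses rewards $r$ and a set $B_t$, and takes $w$ to be the indicator of $B_t$. Hence $\CCV=V_T$. The adversary \emph{stops} by playing $y=0$ in all remaining rounds, which freezes the menus, the regrets and the violation. In lower bound proofs, $\pi_t$ denotes the law of $a_t$ given the history alone. The adversary can compute it from the strategy.

The plan is to delete $k(k-1)$ edges one at a time, and to make the agent pay almost one violation for each. Call an edge $(a,b)$ \emph{exposed} if it lies on a cycle $O$ (possibly a loop) such that $a$ is the only vertex of $O$ with an edge to $b$, and every vertex has a path to $O$.

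\begin{lemma}\label{lem:order}
Starting from the complete directed graph with loops, the $k(k-1)$ edges $(a,b)$ with $b\ne1$ can be deleted in an order in which each is exposed when it is deleted.
\end{lemma}
\begin{proof}
Read vertices modulo $k$. First, for each $b\ne1$, delete $(b+j,b)$ for $j=0,1,\dots,k-2$ in turn. The edges $(x,x+1)$ are untouched, so every vertex has a path to every other. The cycle $b\to b+1\to\dots\to b+j\to b$ shows that $(b+j,b)$ is exposed, because the edges $(b+j',b)$ with $j'<j$ are already gone.

Now the only edge into each $b\ne1$ is $(b-1,b)$. Delete these for $b=k,k-1,\dots,2$, using the cycle $b\to1\to2\to\dots\to b$. Every vertex still has an edge to $1$, which lies on this cycle.
\end{proof}

The next lemma chooses rewards under which any distribution with small regret must put mass on $b$, and cannot put much more mass on the in-neighbors of $b$.

\begin{lemma}\label{lem:force}
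Let $(a,b)$ be exposed, with cycle $O$. Let $\gamma\in(0,1/4]$ and $\zeta=\gamma^3/(4k)$. There are rewards $r\in[0,1]^k$ and a map $\phi$, with every $(x,\phi(x))$ an edge, such that the following holds for $g(x)=r_{\phi(x)}-r_x$. Every distribution $\pi$ with $\langle\pi,g\rangle\le\zeta$ satisfies
\[
\pi(b)\ge\frac{\gamma}{4k},\qquad\pi(a)\le(1+2\gamma)\pi(b),\qquad\pi(\cA\setminus O)\le3k\gamma\,\pi(b).
\]
\end{lemma}
\begin{proof}
Write $O$ as $b\to x_1\to\dots\to x_n\to b$, where $x_n=a$, or $n=0$ if $a=b$. On $O$, let $\phi$ follow the cycle. Off $O$, let it follow a shortest path to $O$. Set
\[
r_b=1,\qquad r_{x_j}=1-\gamma-\frac{(n-j)\gamma^2}{k},\qquad r_x=\frac12-\frac{\mathrm{dist}(x,O)}{2k}\quad(x\notin O).
\]
Then $g(b)\ge-\gamma-\gamma^2$, and $g(x)\ge\gamma^2/k$ for all $x\ne b$. Moreover, $g(x)\ge1/(2k)$ for $x\notin O$, and $g(a)=\gamma$ if $a\ne b$. If $\langle\pi,g\rangle\le\zeta$, then
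\[
\frac{\gamma^2}k\big(1-\pi(b)\big)\le\sum_{x\ne b}\pi(x)g(x)\le(\gamma+\gamma^2)\pi(b)+\zeta .
\]
Comparing the outer terms gives $\gamma^2/(2k)\le2\gamma\pi(b)$, which is the first claim. Hence $\zeta\le\gamma^2\pi(b)$, and the middle sum is at most $(\gamma+2\gamma^2)\pi(b)$. Its terms are nonnegative. Keeping only the term $x=a$ gives the second claim, which is trivial if $a=b$. Keeping only the terms $x\notin O$ gives the third.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
Let $K=k(k-1)$, and fix $\gamma$ and $\zeta$ as in Lemma~\ref{lem:force}. Put $\Gamma=\lceil2/\zeta\rceil+1$, $D=\lfloor T/(2\Gamma^K)\rfloor$ and $D_i=D\Gamma^i$. Then $\sum_{i=1}^KD_i\le T$ and $\sum_{j<i}D_j\le\zeta D_i/2$.

The adversary works in steps $i=1,\dots,K$. Step $i$ targets the $i$-th edge $(a,b)$ of Lemma~\ref{lem:order}, and uses the corresponding $r$, $\phi$ and $g$ from Lemma~\ref{lem:force}. In each round of the step, the adversary plays rewards $r$. If $\langle\pi_t,g\rangle\le\zeta$, it \emph{attacks} by setting $B_t=\{b\}$. Otherwise it sets $B_t=\emptyset$. A round deletes at most one edge, and the step ends in one of three ways:
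\begin{itemize}
\item a \emph{success}, when $(a,b)$ is deleted;
\item an \emph{accident}, when another edge is deleted;
\item a \emph{timeout}, when $D_i$ rounds pass with no deletion.
\end{itemize}
The adversary stops after an accident, a timeout, or the $K$-th success. Action $1$ is always feasible, so Assumption~\ref{ass:safe} holds.

Consider a strategy that guarantees regret $R_T$, and let $V=\E[V_T]$. We may assume $V\le K$. Given the history, an attack causes a violation with probability $\pi_t(b)$ and a success with probability $\pi_t(a)$. Since the edge is exposed, it causes an accident with probability at most $\pi_t(\cA\setminus O)$. Let $A$ be the total number of attacks. Summing Lemma~\ref{lem:force} over attacks gives
\begin{equation}\label{eq:three}
\E[A]\le\frac{4kK}\gamma,\qquad\E[\#\text{successes}]\le(1+2\gamma)V,\qquad\Pr[\text{accident}]\le3k\gamma K .
\end{equation}

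It remains to show that timeouts are rare. Let $M_i$ be the sum of $g(a_t)-\langle\pi_t,g\rangle$ over the rounds of step $i$. These are martingale differences of variance at most $1$, so $\E|M_i|\le\sqrt T$. If step $i$ times out, the graph never changes again, so that step's map $\phi$ is locally feasible. In the step we have $\langle\pi_t,g\rangle>\zeta$ in rounds without an attack, and $\langle\pi_t,g\rangle\ge-1\ge\zeta-2$ in the others. In earlier steps $\phi$ loses at most $\zeta D_i/2$. So on this event,
\[
\LReg_\swap\ge\zeta D_i/2-2A+M_i .
\]
Consequently,
\[
\Pr[\text{step $i$ times out}]\le\frac{2\big(R_T+2\E[A]+\sqrt T\big)}{\zeta D_i},
\]
which tends to $0$ as $T\to\infty$ with $k$ and $\gamma$ fixed. All $K$ steps therefore succeed with probability at least $1-3k\gamma K-o(1)$. By \eqref{eq:three}, $(1+2\gamma)V\ge K(1-3k\gamma K-o(1))$, uniformly over strategies. Let $T\to\infty$ and then $\gamma\to0$.
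\end{proof}

\section{The Trade-off Between Regret and Violation at Finite Horizons}\label{sec:frontier}

The steps in the last proof grow geometrically, and some such growth is unavoidable. When a valuable edge is deleted, the benchmark weakens and the agent gains slack in their regret. They can spend this slack on spreading each row of $Q_t$ more evenly, which makes later deletions cheaper.

Let $F(x)=x\ln(1+k/x)$. This function is increasing, is at most $k$, and satisfies $F(cx)\ge cF(x)$ for $c\in(0,1]$.

\begin{theorem}\label{thm:frontier}
Let $k\ge2$, $12\sqrt{Tk\ln k}\le R\le T/12$ and $m=\ln(T/R)$. Then
\[
\frac{kF(m)}{4800}\ \le\ \CCV^*_\swap(k,T,R)\ \le\ 22\,kF(m).
\]
If also $R\ge12\sqrt{T(k\ln k+\ln|\cN|)}$, one forecaster attains the upper bound for all agents in $\cN$.
\end{theorem}

\subsection{The Upper Bound}

If $m\ge k$, then $kF(m)\ge k^2\ln2$ and Algorithm~\ref{alg:cycle} suffices. So assume $\gamma:=m/k<1$. For a distribution $q$ on $\cA$, define
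\[
h(q)=\Lambda-\sum_b\omega(q_b),\qquad\text{where}\quad\omega(x)=(x+\gamma)\ln(1+x/\gamma),\quad\Lambda=\omega(1).
\]
Then $h$ is concave, $h\le\Lambda$, and $h$ vanishes on point masses. Also $1\le\Lambda\le2\ln(1+k/m)$. For $z\in\mathbb R^k$, a nonempty set $C\subseteq\cA$ and a temperature $\tau>0$, let
\[
\Psi(z,C,\tau)=\max_{q\in\Delta C}\ \langle q,z\rangle+\tau h(q)\ \ge\ \max_{b\in C}z_b ,
\]
where $\Delta C$ is the set of distributions supported on $C$.

\medskip
\begin{algorithm}[H]
Set $C_1(a)=\cA$ for every $a$, $G_0=0$ and $\tau_1=R/(2k\Lambda)$\;
\For{$t=1$ \KwTo $T$}{
Given $p_t$, let $Q_t(a,\cdot)$ attain $\Psi(G_{t-1}(a,\cdot)+v_t,\,C_t(a),\,\tau_t)$ for every $a$\;
Draw $a_t$ from a stationary distribution of $Q_t$\;
Observe $y_t$, and compute $G_t$ and the menus $C_{t+1}$\;
Let $s_t=\Psi(G_t(a_t,\cdot),C_t(a_t),\tau_t)-\Psi(G_t(a_t,\cdot),C_{t+1}(a_t),\tau_t)\ge0$\;
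Set $\tau_{t+1}=\tau_t+s_t/(2k\Lambda)$\;
}
\caption{Stationary Play with Rising Temperature}\label{alg:temp}
\end{algorithm}
\medskip

Here $s_t$ is the slack gained in round $t$. Adding a constant to every coordinate of $z$ does not change the maximizer in $\Psi$. Hence $Q_t(a_t,\cdot)$ also attains $\Psi(G_t(a_t,\cdot),C_t(a_t),\tau_t)$. The next two lemmas both use this fact.

\begin{lemma}\label{lem:potential}
Algorithm~\ref{alg:temp} satisfies
\[
\sum_a\max_{b\in C_{T+1}(a)}G_T(a,b)\le\frac R2+\sum_t\xi_t\qquad\text{and}\qquad\ln\frac{\tau_{T+1}}{\tau_1}\le2m .
\]
\end{lemma}
\begin{proof}
Let $P_t=\sum_a\Psi(G_{t-1}(a,\cdot),C_t(a),\tau_t)$, so $P_1\le k\Lambda\tau_1=R/2$. We pass from $P_t$ to $P_{t+1}$ in three moves.

First update $G$. Only row $a_t$ changes. With $q=Q_t(a_t,\cdot)$, its new value is
\[
\langle q,G_t(a_t,\cdot)\rangle+\tau_th(q)=\langle q,G_{t-1}(a_t,\cdot)\rangle+\tau_th(q)+\xi_t,
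\]
which is at most its old value plus $\xi_t$. Next update the menus, which subtracts $s_t$. Last, raise the temperature, which adds at most $k\Lambda(\tau_{t+1}-\tau_t)=s_t/2$. Summing over rounds,
\[
-T\le\sum_a\max_{b\in C_{T+1}(a)}G_T(a,b)\le P_{T+1}\le\frac R2+\sum_t\xi_t-\frac12\sum_ts_t .
\]
This proves the first claim. It also gives $k\Lambda\tau_{T+1}=R/2+\frac12\sum_ts_t\le R+2T$. So $\tau_{T+1}/\tau_1\le2+4T/R\le(T/R)^2$.
\end{proof}

Recall $I'_t$ and $n_t$ from the proof of Theorem~\ref{thm:ccv}.

\begin{lemma}\label{lem:deletion}
In every round, $I'_t\le(4k\Lambda+1)\ln(\tau_{t+1}/\tau_t)+\gamma n_t$.
\end{lemma}
\begin{proof}
Let $q=Q_t(a_t,\cdot)$ and $q'$ be the maximizers in the two terms of $s_t$. Since $q'\in\Delta C_t(a_t)$, first-order optimality of $q$ gives
\[
s_t\ge\tau_t\sum_b\big[\omega(q'_b)-\omega(q_b)-\omega'(q_b)(q'_b-q_b)\big].
\]
Each summand is nonnegative by convexity. For $b\in C_t(a_t)\cap B_t$ we have $q'_b=0$, and the summand equals
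\[
\int_0^{q_b}x\,\omega''(x)\,dx=\int_0^{q_b}\frac x{x+\gamma}\,dx\ge\frac{q_b-\gamma}2 .
\]
Hence $I'_t\le2s_t/\tau_t+\gamma n_t$. Put $x=\tau_{t+1}/\tau_t-1$ and $L=4k\Lambda$, so that $2s_t/\tau_t=Lx$. Since also $I'_t\le1$,
\[
I'_t-\gamma n_t\le\min\{1,Lx\}\le\frac{(L+1)x}{1+x}\le(L+1)\ln(1+x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:frontier}]
Use the forecaster of Lemma~\ref{lem:forecaster} with $\Phi=\Phi_\swap$ and $\delta=1$. By \eqref{eq:transfer}, \eqref{eq:xi} and Lemma~\ref{lem:potential},
\[
\E[\LReg_\swap^+]\le R/2+6\sqrt{T(k\ln k+\ln|\cN|)}\le R .
\]
By \eqref{eq:charge} and Lemmas~\ref{lem:potential} and~\ref{lem:deletion},
\[
\E[V_T]=\E\sum_tI'_t\le2m(4k\Lambda+1)+\gamma k^2\le11km\Lambda\le22kF(m).\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

The adversary now attacks random halves of a set of actions. It takes logarithmically many such attacks to remove the whole set from one menu.

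\begin{lemma}\label{lem:halving}
Suppose each of $n\ge0$ items is removed independently with probability $1/2$, and $n'$ remain. Then $\E[\log_2(1+n)-\log_2(1+n')]\le1$.
\end{lemma}
\begin{proof}
We have $\E\big[\frac{1+n}{1+n'}\big]=2^{-n}\sum_{j=0}^n\binom{n+1}{j+1}\le2$. Apply Jensen's inequality.
\end{proof}

The main difficulty is that the agent might get the attractive actions removed from a single menu, and then play the owner of that menu at no further cost. The adversary prevents this by withdrawing the reward of any action that is played too often.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:frontier}]
The hypotheses imply $R\ge k\ln k$. Let
\[
\sigma=\lceil k/2\rceil,\quad M=\min\big\{\lfloor\log_{12}(T/R)\rfloor,\lfloor k/2\rfloor\big\},\quad n=\big\lfloor\lfloor k/2\rfloor/M\big\rfloor,\quad\lambda=\log_2(1+n).
\]
Choose $\sigma$ \emph{safe} actions, which will never be infeasible. Among the other actions choose disjoint groups $H_1,\dots,H_M$, each of size $n$.

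There are $M$ phases, after which the adversary stops. Phase $i$ has length $D_i=9^{i-1}D_1$, where $D_1=\sigma\lceil8R/\sigma\rceil\le10R$. The total length is at most $\frac54\,9^MR\le12^MR\le T$. Each $D_i$ is a multiple of $\sigma$, and $D_i\ge8R\ge\sigma\lambda$.

Fix a phase, and write $H$ and $D$ for its group and length. In each of its rounds the adversary plays as follows.
\begin{itemize}
\item Actions in $H$ have reward $1$. Any other action has reward $1/2$ if it has so far been played fewer than $D/\sigma$ times in this phase, and reward $0$ otherwise.
\item If $\pi_t(H)\ge1/8$, the adversary \emph{attacks}: $B_t$ is a uniformly random subset of $H$. Otherwise $B_t=\emptyset$.
\end{itemize}
Every menu contains $H$ when the phase begins. Call $a\notin H$ \emph{exhausted} if its menu is disjoint from $H$ when the phase ends. For this phase, let $V$ be the expected number of violations, $A$ the number of attacks, $N$ the number of plays in $H$, and $X$ the number of exhausted actions.

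An attack causes a violation with probability $\pi_t(H)/2\ge1/16$. This gives the first two of the bounds
\begin{equation}\label{eq:phase}
\E[A]\le16V,\qquad\E[N]\le D/8+2V,\qquad\E[X]\le16V/\lambda .
\end{equation}
For the third, consider $\sum_{a\notin H}\log_2(1+|C_t(a)\cap H|)$. It falls by at least $\lambda X$ during the phase. It changes only in attacks, and then in at most one term. So Lemma~\ref{lem:halving} gives $\lambda\E[X]\le\E[A]$.

Now suppose the adversary stopped at the end of this phase. Up to that point the play would have the same law, and the regret guarantee must still hold. Only $D-1$ plays precede the last round of the phase. So one of the $\sigma$ safe actions, say $z$, has reward $1/2$ throughout the phase. Define a locally feasible $\phi$ by sending every exhausted action and every action in $H$ to $z$, and every other action to a member of $H$ that remains in its menu.

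On a play outside $H$, this map gains at least $1/2$, except for at most $D/\sigma$ plays of each exhausted action, where it gains $0$. On a play in $H$ it loses $1/2$. Earlier phases have total length at most $D/8$. Therefore
\[
\LReg_\swap\ge\frac{D-N}2-\frac{XD}{2\sigma}-\frac N2-\frac D8 .
\]
Taking expectations, and using \eqref{eq:phase} and $D\ge\sigma\lambda$,
\[
\frac D8\ge R\ge\frac D4-2V-\frac{8DV}{\sigma\lambda}\ge\frac D4-\frac{10DV}{\sigma\lambda}.
\]
Thus $V\ge\sigma\lambda/80$ in every phase.

Since $n\ge k/(6M)$, we have $\lambda\ge\frac16\ln(1+k/M)$. Summing over phases gives $\E[V_T]\ge kF(M)/960$. Finally, either $M\ge m/5$ or $M\ge k/3$. In the first case $F(M)\ge F(m)/5$. In the second, $F(M)\ge\frac k3\ln4\ge F(m)/5$ as well.
\end{proof}

\section{Regret Minimization for Each Action Separately}\label{sec:internal}

Without constraints, $\LReg(a)\ge0$ for every $a$, so bounding the sum also bounds the maximum. With constraints, an action may drop out of its own menu, and its term can be negative. Take the agent of Proposition~\ref{prop:det}, and make action $2$ infeasible in the first round only. From then on Algorithm~\ref{alg:cycle} mixes equally between the two actions. The gain from swapping $1$ to $2$ is linear in $T$, but it is offset by the loss from the compulsory swap of $2$ to $1$. We now show that every strategy with bounded violation must rely on such cancellation.

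\begin{theorem}\label{thm:internal}
Let $k\ge2$ and $10\sqrt{2T\ln k}\le R\le T/80$. Then
\[
\frac{T\log_2k}{336R}\ \le\ \CCV^*_\inte(k,T,R)\ \le\ \Big(1+\frac{2T}R\Big)\log_2(2k^2).
\]
If also $R\ge10\sqrt{T\ln(k^2|\cN|)}$, one forecaster attains the upper bound for all agents in $\cN$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Action $1$ always has reward $0$ and is always feasible. All other actions have reward $1$. Let $\varepsilon=40R/T\le1/2$. Whenever $\pi_t(1)\le\varepsilon$, the adversary attacks with a uniformly random subset of $\{2,\dots,k\}$. Otherwise $B_t=\emptyset$. Let $A$ count attacks, and let $N$ count plays of action $1$. An attack causes a violation with probability at least $1/4$, so $\E[V_T]\ge\E[A]/4$.

At least one of the following four events occurs.
\begin{enumerate}
\item $C_{T+1}(1)=\{1\}$. By Lemma~\ref{lem:halving}, an attack lowers $\log_2|C_t(1)|$ by at most $\varepsilon$ in expectation. So this event has probability at most $\varepsilon\E[A]/\log_2k$.
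\item $A>T/2$. This has probability at most $2\E[A]/T$.
\item $C_{T+1}(1)\ne\{1\}$ and $N>4R$. Then $\LReg_\inte>4R$, so this has probability at most $1/4$.
\item $A\le T/2$ and $N\le4R$. Let $\theta$ be the first round by the end of which action $1$ has been played more than $4R$ times, or $T$ if there is none. Optional stopping gives $\E\sum_{t\le\theta}\pi_t(1)\le4R+1\le5R$. On this event $\theta=T$, and the sum is at least $\varepsilon T/2=20R$. So it has probability at most $1/4$.
\end{enumerate}
The hypotheses imply $R\ge\log_2k$. Adding the four bounds gives $\frac12\le42R\,\E[A]/(T\log_2k)$, and the claim follows.
\end{proof}

For the upper bound, let $\varepsilon=2\ln(2k^2)/R$, and let $U_t=\cA\setminus\bigcup_{s<t}B_s$ be the set of actions that have been feasible so far. The agent tracks the potential
\[
Z_t=\frac{|U_{t+1}|\,2^{V_t}}{(1+\varepsilon)^t}+\sum_a\sum_{b\in C_{t+1}(a)}e^{\varepsilon G_t(a,b)},\qquad Z_0=k+k^2\le2k^2 .
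\]
Given the history and $p_t$, define for $a\in\cA$ and $w\in[0,1]^k$
\[
\Gamma_t(a,w)=\frac{2^{V_{t-1}}}{(1+\varepsilon)^t}\sum_{b\in U_t}(w_a-w_b-\varepsilon)+\sum_{b\in C_t(a)}e^{\varepsilon G_{t-1}(a,b)}\Big((1-w_b)e^{\varepsilon(v_t(b)-v_t(a))}-1\Big).
\]
For $w\in\{0,1\}^k$ we have $(1-w_b)2^{w_a}\le1-w_b+w_a$. Hence $Z_t-Z_{t-1}\le\Gamma_t(a_t,\1_{B_t})$.

\begin{lemma}\label{lem:minimax}
There is a distribution $\pi_t$ with $\sum_a\pi_t(a)\Gamma_t(a,w)\le0$ for all $w\in[0,1]^k$. It can be found by a linear program of size polynomial in $k$.
\end{lemma}
\begin{proof}
Since $\Gamma_t$ is affine in $w$, by the minimax theorem it suffices to find for each $w$ an action $a$ with $\Gamma_t(a,w)\le0$. Let $\bar w=\varepsilon+\min_bw_b$, and let $a$ maximize $v_t$ among the actions with $w_a\le\bar w$. Every term of the first sum is then nonpositive. In the second sum, if $w_b\le\bar w$ then $v_t(b)\le v_t(a)$. Otherwise $w_b>\varepsilon$, and so $(1-w_b)e^{\varepsilon}\le1$. Either way the term is nonpositive.

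The maximum of an affine function over the cube is its constant term plus the positive parts of its coefficients. This gives the linear program.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:internal}]
Each agent plays the distribution from Lemma~\ref{lem:minimax}. Then $\E[Z_T]\le Z_0\le2k^2$, and by Jensen's inequality $\E[\ln Z_T]\le\ln(2k^2)$. Since $U_{T+1}\ne\emptyset$, the first term of $Z_T$ gives
\[
\E[V_T]\ln2\le\ln(2k^2)+\varepsilon T=(1+2T/R)\ln(2k^2).
\]
The second term gives $\E[\max_a\max_{b\in C_{T+1}(a)}G_T(a,b)]\le\ln(2k^2)/\varepsilon=R/2$. Lemma~\ref{lem:forecaster} with $\Phi=\Phi_\inte$ and $\delta=1$ bounds the expected bias by $R/2$. So $\E[\LReg_\inte]\le R$ by \eqref{eq:transfer-int}. Finally $\LReg_\inte\ge0$, because an action that is always feasible stays in its own menu.
\end{proof}

\begin{remark}
One could also let a swap function leave any action unchanged, feasible or not. The resulting regret is $\sum_a\LReg(a)^+$, which lies between $\LReg_\inte$ and $k\,\LReg_\inte$. The lower bound of Theorem~\ref{thm:internal} therefore applies to it. Violation independent of $T$ does not survive this enlargement of the benchmark.
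\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:forecaster}}\label{app:forecaster}

Write the utility of agent $i$ as $u^i(a,y)=u^i(a,0)+\langle\theta^i_a,y\rangle$. It maps the cube into $[0,1]$, so $\|\theta^i_a\|_2\le\|\theta^i_a\|_1\le1$. The summand for round $t$ in the definition of bias is
\[
X^{i,\phi}_t=\big\langle\theta^i_{\phi(a^i_t)}-\theta^i_{a^i_t},\ y_t-p_t\big\rangle\in[-2,2].
\]
Let $\eta=\sqrt{\ell/(5T)}$. If $\eta>1/2$, the claimed bound exceeds $2T$ and is trivial. So assume $\eta\le1/2$.

Let $W_t=\sum_{i,\phi}\exp(\eta\sum_{s\le t}X^{i,\phi}_s)$, and let $\mu_t$ be the distribution on pairs $(i,\phi)$ proportional to the terms of $W_{t-1}$. Let $\pi^i_t(\cdot\mid p)$ be the distribution that agent $i$ would play in response to $p$, and set
\[
g_t(p)=\sum_{i,\phi}\mu_t(i,\phi)\sum_a\pi^i_t(a\mid p)\big(\theta^i_{\phi(a)}-\theta^i_a\big),\qquad\|g_t(p)\|_2\le2 .
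\]

The forecaster runs projected gradient ascent \citep{Zin03}. Start at any $p^{(1)}\in\cY$, and let $p^{(j+1)}$ be the Euclidean projection of $p^{(j)}+\frac\eta4g_t(p^{(j)})$ onto $\cY$. For every $y\in\cY$,
\[
\|p^{(j+1)}-y\|_2^2\le\|p^{(j)}-y\|_2^2-\frac\eta2\big\langle g_t(p^{(j)}),y-p^{(j)}\big\rangle+\frac{\eta^2}4 .
\]
Let $n=\lceil4d/\eta^2\rceil$, and draw $p_t$ uniformly from $p^{(1)},\dots,p^{(n)}$. Telescoping gives
\[
\E\langle g_t(p_t),y-p_t\rangle\le\frac{2d}{\eta n}+\frac\eta2\le\eta\qquad\text{for every }y\in\cY .
\]

Given the history, $y_t$ is independent of the prediction and the actions. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain
\[
\E[W_t\mid\text{history}]\le W_{t-1}\big(1+\eta\,\E[\langle g_t(p_t),y_t-p_t\rangle\mid\text{history}]+4\eta^2\big)\le W_{t-1}e^{5\eta^2}.
\]
Hence $\E[e^{\eta\,\Bias(\Phi)}]\le\E[W_T]\le|\cN||\Phi|e^\ell=\delta e^{2\ell}$. By the inequalities of Jensen and Markov, $\Bias(\Phi)\le2\ell/\eta\le5\sqrt{T\ell}$, both in expectation and with probability at least $1-\delta$.

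To evaluate $g_t$ we need only the law of $(i,\phi(a))$ under $\mu_t$, for each $a$. For $\Phi_\inte$ it can be found by enumeration. For $\Phi_\swap$, the exponent $\sum_sX^{i,\phi}_s$ is a sum over $a$ of terms that depend only on $(i,a,\phi(a))$. So for each $i$ the weights factor over $a$, and the required marginals take $O(k^2|\cN|)$ operations. \qed

\end{document}
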